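\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\e}{\varepsilon}
\newcommand{\Tin}{T^{\mathrm{in}}}
\newcommand{\Tset}{T^{\mathrm{set}}}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{L\'evy Flights, the Optimal Stability Index and\\ Simulated Annealing in a Lattice of Wells}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We find the variable stability index and the cooling rate that minimise the search time of simulated annealing by L\'evy flights. The potential is periodic, its $N$ wells form a cubic lattice, and we determine the optimal exponent of $N$ as $N\to\infty$. The lower bound holds for every adapted choice of the index in a fixed range $[a,A]$. It is approached by an explicit function of the energy if the potential is a funnel with known minimal value and growth. In the plane, as the range widens to $(0,2)$, the exponent of the time needed to settle in the deepest well tends to $1/(e-1)$. For the associated Markov chain on the wells, the exponent of the number of transitions tends to $1/e$, whereas any constant index needs order $N$ transitions.
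\end{abstract}

\section{Introduction}

Consider a particle which looks for the deepest well of a potential $U$ on $\R^d$ by following $-\nabla U$ under a noise of decreasing strength. In classical annealing the noise is Gaussian, and its variance may decay only logarithmically, with a constant dictated by the barriers of $U$ \cite{CHS87,Haj88}. Szu and Hartley \cite{SH87} proposed Cauchy jumps in order to cool at polynomial speed. Additive L\'evy noise of a fixed stability index does ignore the barriers. It also ignores the depths of the wells, so the cooled particle does not single out the global minimum \cite{IP08,Pav08}.

Pavlyukevich \cite{Pav07} overcame this by using a stable-like process \cite{Bas88}. At the point $x$ his particle makes jumps $y$ with intensity
\begin{equation}\label{eq:pav}
\e_t^{\alpha(x)}\,|y|^{-d-\alpha(x)}\,dy\,dt,\qquad \e_t=(\lambda+t)^{-\theta},\qquad \alpha(x)=\varphi(U(x)),
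\end{equation}
where $\varphi$ is decreasing and $0<a\le\varphi\le A<2$. A well with minimum $m$ can hold the particle for ever if $\theta\alpha(m)>1$. That paper closes by asking which pair $(\alpha(\cdot),\theta)$ gives the shortest search. It also names the difficulty: a small index frees the particle quickly from a false well, but throws it far away.

This conflict becomes significant when there are many wells. Optimal exponents for generalised annealing \cite{Tro96}, and convergence results for Gaussian noise of energy-dependent strength \cite{ERY22,BM24}, concern long times in a fixed landscape. The dependence on the size of the domain is studied in foraging theory, mostly for a constant index \cite{Vis99,LTBV20,GK21}. An index that responds to a local signal has been tested in simulations \cite{PBG09}. As far as we know, the optimal variable index has not been determined before.

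We answer the question, at the level of exponents, for periodic potentials with $N=n^d$ wells arranged in a cubic lattice. Let $d\ge2$ and $a<A$, and start the particle far from the deepest well. No choice of the index and the cooling rate makes it settle there in a time of smaller polynomial order than
\begin{equation}\label{eq:intro1}
n^{\tau},\qquad \tau=\frac{A}{e^{(A-a)/d}-1}.
\end{equation}
This holds even if the index may depend on the whole past and on the location of that well. If $\min U=0$ and $U$ grows like a power of the distance from the deepest well, the exponent \eqref{eq:intro1} is approached by rules of the form \eqref{eq:pav} which tend to
\begin{equation}\label{eq:intro2}
\theta=\frac1A,\qquad \varphi(u)=A-d\ln\Big(1+\big(e^{(A-a)/d}-1\big)\frac{\ln u}{\ln\max U}\Big),\quad u\ge1 .
\end{equation}
For small $a$ we have $\tau<d$. The particle, which has no memory and never rejects a move, then settles in a time much shorter than the number of wells. We also treat $d=1$, compute the exponent for a general class of index profiles, and find the optimal number of transitions between the wells.

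The results are stated in Section~\ref{s:results} and proved in Sections~\ref{s:power}--\ref{s:search}. Power functions as Lyapunov functions go back to Lamperti \cite{Lam60}, and were applied to stable-like processes in \cite{San13}. Here their exponent changes slowly with the scale. We combine them with two standard devices, the verification argument of stochastic control and a corrector for the motion inside a well.

\section{L\'evy flights in a lattice of wells. Main results\label{s:results}}

Fix $d\ge1$ and numbers $0<a\le A<2$, $\theta\ge0$, with $a<d$ and $\theta a<1$. Limits are taken as the integer $n$ tends to infinity. Write $\|x\|$ for the distance from $x$ to $n\Z^d$, $[y]$ for the point of $\Z^d$ nearest to $y$, and $\{y\}=y-[y]$.

The potential $U=U_n\in C^2(\R^d)$ has period $n$ in each coordinate and satisfies
\begin{equation}\label{eq:U}
\partial_iU(x)\,\sin 2\pi x_i\ \ge\ \sin^2 2\pi x_i,\qquad 1\le i\le d .
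\end{equation}
Its local minima are the points $m\in\Z^d$, with domains of attraction $\Omega_m=m+(-\frac12,\frac12)^d$. There are $N=n^d$ wells per period, and no upper bound is imposed on the barriers. The target is $\Omega=\Omega_0+n\Z^d$.

A \emph{strategy} is a pair of predictable processes with
\begin{equation}\label{eq:strategy}
a\le\alpha_t\le A,\qquad 0\le\e_t\le\bar\e_t:=(1\vee t)^{-\theta}.
\end{equation}
Let $L$ be a process whose jump measure has the compensator $\e_t^{\alpha_t}|y|^{-d-\alpha_t}dy\,dt$, with no Gaussian part and with no drift under symmetric truncation. We study the \emph{jump-diffusion}
\begin{equation}\label{eq:Y}
Y_t=Y_0-\int_0^t\nabla U(Y_u)\,du+L_t .
\end{equation}
In the case \eqref{eq:pav} with continuous $\varphi$ a solution exists \cite{Str75}. Our results hold for every solution, so uniqueness is not needed.

We also study the \emph{well chain} $Y_t=Y_0+\sum_{u\le t}[\Delta L_u]$ on $\Z^d$, in which the descent after each jump is instantaneous. Its transition rates are $\e_t^{\alpha_t}q^{(\alpha_t)}_{mm'}$, where
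\begin{equation}\label{eq:q}
q^{(\alpha)}_{mm'}=\int_{\Omega_{m'}}\frac{dy}{|y-m|^{d+\alpha}},\qquad m'\ne m .
\end{equation}
This is the reduced model of \cite{Pav07}.

Throughout, $\|Y_0\|=n^{1-o(1)}$, as is the case for a typical starting point. Unless stated otherwise, \emph{$Y$ is either the well chain with $\theta\ge0$, or the jump-diffusion with $\theta\ge1/2$}. The latter range contains all cooling rates for which \eqref{eq:pav} can trap the particle. The entrance and settling times are
\[
\Tin=\inf\{t:Y_t\in\Omega\},\qquad \Tset=\inf\{t:Y_u\in\Omega\text{ for all }u\ge t\}.
\]
Put
\begin{equation}\label{eq:tau}
b=\min\Big\{A,d,\frac1\theta\Big\},\qquad \gamma=e^{-(b-a)/d},\qquad
\tau_*=\frac{d\gamma}{1-\theta b+\theta d(1-\gamma)} .
\end{equation}

\begin{theorem}\label{t:lower}
If $\tau<\tau_*$, then $\P(\Tin\le n^\tau)\to0$, uniformly over all potentials \eqref{eq:U} and all strategies. The constraints \eqref{eq:strategy} are needed only before $\Tin$.
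\end{theorem}

A \emph{profile} is a Lipschitz function $\beta\colon[0,1]\to[a,A]$, extended to $\R$ by constants. It is \emph{admissible} if $\max\beta<\min\{d,1/\theta\}$, and then we define
\begin{equation}\label{eq:taubeta}
P(s)=\int_0^s(d-\beta(u))\,du,\qquad
\tau[\beta]=\max_{0\le s\le1}\frac{s\beta(s)+P(s)}{1-\theta\beta(s)} .
\end{equation}
A strategy \emph{follows} $\beta$ if $\e_t=(\lambda+t)^{-\theta}$ with $1\le\lambda\le n^{\tau[\beta]}$, and
\[
\alpha_t=\beta(\log_n\|Y_{t-}\|)+o(1)\quad\text{uniformly, whenever }\|Y_{t-}\|>\tfrac14 .
\]
We shall need the particular profiles
\begin{equation}\label{eq:beta}
\beta_\sigma(s)=\min\Big\{b,\ a+d\ln\frac{1+\sigma}{s+\sigma}\Big\},\qquad \beta_*=\beta_{\theta\tau_*}.
\end{equation}

\begin{theorem}\label{t:profile}
\textup{(i)} If the strategy follows an admissible profile $\beta$, then $\log_n\Tin\to\tau[\beta]$ in probability.

\textup{(ii)} Suppose in addition that $\theta A>1$, and that $\alpha_t=A$ whenever $\|Y_{t-}\|\le\varrho$, for a fixed $\varrho\in(0,\frac14]$. Then also $\log_n\Tset\to\tau[\beta]$ in probability.

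\textup{(iii)} The infimum of $\tau[\beta]$ over admissible profiles is $\tau_*$. Every minimising sequence converges to $\beta_*$ in $L^1(0,1)$.
\end{theorem}

Formula \eqref{eq:taubeta} has a simple heuristic meaning. An $\alpha$-stable flight gets from distance $r$ to distance $r'<r$ with probability about $(r'/r)^{d-\alpha}$. The scale $n^s$ must therefore be visited about $n^{P(s)}$ times. Each visit lasts a time $(n^s/\e)^{\beta(s)}$, and $\e=n^{-\theta\tau}$ at time $n^\tau$. The profile $\beta_*$ makes the total cost the same at all scales where it lies below $b$.

We call $U$ a \emph{funnel} if $U(0)=0$ and, for constants $q>0$ and $K\ge1$ independent of $n$,
\begin{equation}\label{eq:funnel}
K^{-1}\|x\|^q\le U(x)\le K\|x\|^q\ \text{ if }\|x\|\ge\tfrac14,\qquad
U(x)\le K\|x\|\ \text{ if }\|x\|\le\tfrac14 .
\end{equation}

\begin{theorem}[The optimal pair]\label{t:pair}
Let $a<A$ and $\eta>0$. Consider the jump-diffusion with $\e_t=(\lambda+t)^{-\theta}$, where $\lambda\ge1$ is fixed and $\theta>0$ is free. Put
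\[
\tau_{\mathrm{opt}}=\frac{A}{e^{(A-a)/d}-1}\ \text{ if }A\le d,\qquad
\tau_{\mathrm{opt}}=\frac1{e^{1-a}-1/A}\ \text{ if }d=1<A .
\]
\textup{(i)} For every $\theta$ and every predictable index in $[a,A]$, $\P(\Tset\le n^{\tau_{\mathrm{opt}}-\eta})\to0$.

\noindent\textup{(ii)} Let $U$ be a funnel. There are a cooling rate $\theta>1/A$ and non-increasing Lipschitz functions $\varphi_n$ with values in $[a,A]$, depending on $U$ only through $q$ and $K$, such that the index $\alpha=\varphi_n(U)$ gives $\P(\Tset\le n^{\tau_{\mathrm{opt}}+\eta})\to1$.
\end{theorem}

Finally, consider the discrete-time chain which moves from $m$ to $m'\ne m$ with probability proportional to $q^{(\alpha)}_{mm'}$. It describes the sequence of wells visited by the well chain, and does not involve the temperature.

\begin{theorem}[The number of transitions]\label{t:steps}
Let $\gamma_0=e^{-(\min\{A,d\}-a)/d}$ and $\eta>0$. However the index in $[a,A]$ is chosen before each step, the probability of reaching $\Omega$ within $N^{\gamma_0-\eta}$ steps tends to $0$. For a suitable index depending only on $\|m\|$ and $n$, the probability of reaching it within $N^{\gamma_0+\eta}$ steps tends to $1$.
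\end{theorem}

For comparison, take a constant index and a uniformly distributed initial well. Every later position is then uniform too, so $\Omega$ is reached within $k$ steps with probability at most $(k+1)/N$. A state-dependent temperature in the well chain cannot improve on this. A state-dependent index gains a power of $N$.

\section{Profiles and power functions\label{s:power}}

Below, $\delta>0$ is a small fixed number. The positive constants $c,C$ may depend on $\delta$ and on the other fixed data, but not on $n$, the potential or the strategy. The constant in $O(\delta)$ is also independent of $\delta$. Inequalities are meant for large $n$.

For a profile $\beta$ and a number $\tau\ge0$ we write
\begin{equation}\label{eq:E}
\sigma=\theta\tau,\qquad E(s)=(s+\sigma)\beta(s)+P(s).
\end{equation}
If $\beta$ is admissible, then $\max_{[0,1]}E-\tau$ has the sign of $\tau[\beta]-\tau$.

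\begin{lemma}\label{l:beta}
Let $0\le\tau\le\tau_*$, $\beta=\beta_\sigma$ and $s_0=\gamma-\sigma(1-\gamma)$. Then $0\le s_0\le1$, $\beta=b$ on $[0,s_0]$, $\beta<b$ on $(s_0,1]$, and $\beta(1)=a$. The function $E$ increases on $[0,s_0]$, and
\begin{equation}\label{eq:Econst}
E(s)=\tau+d\gamma\,(1-\tau/\tau_*),\qquad s_0\le s\le1 .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:tau}, $s_0\ge\gamma-\theta\tau_*(1-\gamma)=\tau_*(1-\theta b)/d\ge0$. Since $s_0+\sigma=\gamma(1+\sigma)$, the two expressions in \eqref{eq:beta} agree at $s_0$. The derivative $E'=d+(s+\sigma)\beta'$ equals $d$ before $s_0$ and $0$ after it. Finally $E(s_0)=\sigma b+ds_0$, which is \eqref{eq:Econst}.
\end{proof}

The well chain has the generator $\e^\alpha Q_\alpha$, where
\[
Q_\alpha f(x)=\int_{\R^d}\big(f(x+[y])-f(x)\big)\frac{dy}{|y|^{d+\alpha}} .
\]
For a bounded function $p\ge0$ on $[0,\infty)$ put
\[
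r(x)=\|x\|\vee n^\delta,\qquad s(x)=\log_n r(x),\qquad h_p(x)=n^{-\int_0^{s(x)}p(u)\,du}.
\]
Thus $h_p\le1$, and $h_p$ behaves like the power $-p(s)$ near the scale $n^s$. Also,
\begin{equation}\label{eq:ratio}
h_p(x')/h_p(x)\quad\text{lies between }1\text{ and }\big(r(x)/r(x')\big)^{\sup p}.
\end{equation}

For a unit vector $e_1$ and a number $0\le p<d$ let
\[
\Psi(\alpha,p)=\frac12\int_{\R^d}\big(|e_1+v|^{-p}+|e_1-v|^{-p}-2\big)\frac{dv}{|v|^{d+\alpha}} .
\]
This function is continuous. For $0<p<d$ and $x\neq0$ one has the classical formula (see \cite{Kwa19})
\[
(-\Delta)^{\alpha/2}|x|^{-p}
=2^\alpha\,\frac{\Gamma(\frac{p+\alpha}2)\Gamma(\frac{d-p}2)}{\Gamma(\frac p2)\Gamma(\frac{d-p-\alpha}2)}\,|x|^{-p-\alpha}.
\]
As $(d-p-\alpha)/2>-1$, it shows that
\begin{equation}\label{eq:sign}
\Psi(\alpha,p)\text{ has the sign of }p+\alpha-d,\qquad 0<p<d .
\end{equation}

\begin{lemma}\label{l:power}
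Let $p$ be Lipschitz with $p\ge0$ and $\sup p<d$, and let $h=h_p$. Uniformly in $\alpha\in[a,A]$ and in $x\in\Z^d$ with $\|x\|\ge n^{2\delta}$,
\begin{equation}\label{eq:power}
Q_\alpha h(x)\ge r(x)^{-\alpha}h(x)\big(\Psi(\alpha,p(s(x)))+o(1)\big).
\end{equation}
If $p=0$ on $[1-\delta,\infty)$, this holds with equality.
\end{lemma}

\begin{proof}
By periodicity we may assume $\|x\|=|x|=r$. Define $\tilde h$ like $h$, with $|\cdot|$ in place of $\|\cdot\|$. We first prove \eqref{eq:power} with equality for $\tilde h$. It suffices to do so along sequences on which $\alpha$ and $p(s(x))$ converge. Call the second limit $p_0$.

Symmetrise the integral and substitute $y=rOv$, where $O$ is orthogonal and $Oe_1=x/r$. This gives
\[
\frac{r^\alpha Q_\alpha\tilde h(x)}{\tilde h(x)}
=\frac12\int\frac{\tilde h(x+[y])+\tilde h(x-[y])-2\tilde h(x)}{\tilde h(x)}\,\frac{dv}{|v|^{d+\alpha}} .
\]
For $v\ne\pm e_1$ the first fraction in the integral tends to $|e_1+v|^{-p_0}+|e_1-v|^{-p_0}-2$. For $|v|\le\frac14$ it is bounded by $C|v|^2$, because $|[y]|\le2|y|$ and $|\nabla^2\tilde h|\le Cr^{-2}\tilde h(x)$ within distance $r/2$ of $x$. For $|v|>\frac14$ it is bounded by $C(1+\sum_\pm|e_1\pm v|^{-\sup p})$, by the analogue of \eqref{eq:ratio} for $\tilde h$. Dominated convergence proves the claim.

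Now $h\ge\tilde h$, with equality at $x$, which gives \eqref{eq:power}. If $p=0$ on $[1-\delta,\infty)$, then $h-\tilde h$ is supported in the balls of radius $n^{1-\delta}$ around $n\Z^d\setminus\{0\}$. By \eqref{eq:ratio}, its sum over each ball is at most $Cn^{d(1-\delta)}\min h$. These balls are at distance at least $n/3$ from $x$. Hence $Q_\alpha(h-\tilde h)(x)\le Cn^{-\alpha-d\delta}\min h=o(r^{-\alpha}h(x))$.
\end{proof}

\section{One-well dynamics. Slips and trapping}

The jump-diffusion differs from the well chain because it may jump again before its descent is over. A strategy could try to turn this into a systematic drift. The next lemma shows that the effect is negligible for $\theta\ge1/2$.

\begin{lemma}\label{l:reduce}
Let $h=h_p$ with $0\le p\le d$. Let $f$ be an $n$-periodic function on $\Z^d$ with $|f(x')-f(x)|\le Ch(x)/r(x)$ whenever $|x'-x|=1$. There are adapted processes $X_t\in\Z^d$ and $F_t\in\R$ such that
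\[
|X_t-Y_t|\le\sqrt d,\qquad f(X_t)\le F_t\le f(X_t)+n^{-c}h(X_t),
\]
and $F_t-\int_0^tD_u\,du$ is a supermartingale, where
\begin{equation}\label{eq:D}
D_t=\e_t^{\alpha_t}Q_{\alpha_t}f(X_t)+n^{-c}h(X_t)\Big[\Big(\frac{\e_t}{r(X_t)}\Big)^{\alpha_t}+\frac1{1\vee t}\Big].
\end{equation}
\end{lemma}

\begin{proof}
For the well chain take $X=Y$ and $F=f(X)$. Now let $Y$ be the jump-diffusion.

\emph{Step 1. The label of the current well.}
Put $X_0=[Y_0]$ and $Z=Y-X$. When $Y$ jumps by $y$, let $X$ jump by $[y]$, so that $Z$ jumps by $\{y\}$. In addition, as soon as $|Z^i|\ge\frac34$ for some $i$, add $\operatorname{sgn}Z^i$ to $X^i$. We call this a \emph{slip}. Just before a slip $|Z^i|\le\frac54$, so just after it $|Z^i|\le\frac14$. Slips do not accumulate, because $Y$ is c\`adl\`ag.

\emph{Step 2. A function that pays for slips.}
For $0<\zeta\le1$ let
\[
w(z)=w_\zeta(z)=\frac{\zeta^2\sin^2\pi z}{\cos^2\pi z+\zeta^2\sin^2\pi z}\quad\text{if }|z|\le\tfrac12,\qquad w(z)=1\quad\text{otherwise}.
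\]
This is a $C^{1,1}$ function, and $w\le\frac12$ on $[-\frac14,\frac14]$. Direct calculation gives
\begin{equation}\label{eq:w1}
w'(z)\sin2\pi z=4\pi w(1-w),\qquad \zeta\,\partial_\zeta w=2w(1-w),\qquad \int_{-1/2}^{1/2}w\le\zeta .
\end{equation}
Let $M\in[\zeta^2,1]$ be the denominator in the definition of $w$. For $|z|<\frac12$ we have $|M'|\le C\sqrt M$, and so
\begin{equation}\label{eq:w2}
w\ge4\zeta^2z^2,\qquad |w'|\le C\zeta^2M^{-3/2}\le C\zeta^{-1},\qquad |w''|\le C\zeta^2M^{-2}\le C\zeta^{-2}.
\end{equation}
We claim that for all $z$ and $v$,
\begin{equation}\label{eq:w3}
w(z+v)+w(z-v)-2w(z)\le C(1-w(z))\,(1\wedge v^2/\zeta^2).
\end{equation}
The left side never exceeds $2(1-w(z))$, which settles the case $|v|\ge c\zeta$. If $w(z)\le\frac78$, use the bound on $w''$. In the remaining case, for small $c$, the segment between $z-v$ and $z+v$ lies in a component of $\{w\ge\frac34\}$, and $w$ is concave there. Indeed, for $z>0$ we have $1-w=u^2/(1+u^2)$ with the convex function $u=\zeta^{-1}\cot\pi(z\wedge\frac12)$. The map $u\mapsto u^2/(1+u^2)$ is increasing and convex while its value is at most $\frac14$.

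\emph{Step 3. The generator applied to $w$.}
Fix $r\ge1$, $0\le\e\le\bar\e\le1$ and $\alpha\in[a,A]$, and choose
\begin{equation}\label{eq:zeta}
\zeta=r^{-1}\vee\bar\e^{\,0.18}.
\end{equation}
The image of $|y|^{-d-\alpha}dy$ under $y\mapsto\{y\}_i$ has an even density $k(v)\le C|v|^{-1-\alpha}$ on $[-\frac12,\frac12]$. By \eqref{eq:U} and \eqref{eq:w1}, the generator of $Z^i$ without slips, applied to $w$, is at most
\[
G=-4\pi w(1-w)+\e^\alpha J,\qquad J=\frac12\int_{-1/2}^{1/2}\big(w(z+v)+w(z-v)-2w(z)\big)k(v)\,dv .
\]
We show that
\begin{equation}\label{eq:G}
G\le Cr^{-c}\big(\e^\alpha r^{1-\alpha}+r\bar\e^{\,2}\big).
\end{equation}

First let $|z|\ge\frac14$. Then $w\ge\zeta^2/4$, and \eqref{eq:w3} gives $G\le(1-w)(C\e^\alpha\zeta^{-\alpha}-\pi\zeta^2)$. If $\alpha\le0.45$, this is at most $C\e^\alpha r^\alpha\le Cr^{-0.1}\e^\alpha r^{1-\alpha}$. If $\alpha>0.45$, then
\[
\e^\alpha\zeta^{-2-\alpha}\le\bar\e^{\,0.82\alpha-0.36}\le\bar\e^{\,0.009}.
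\]
So $G\le0$ when $\bar\e$ is below a positive constant. Otherwise $\zeta\ge c$ and $G\le C\bar\e^{\,2}$.

Next let $|z|<\frac14$. By \eqref{eq:w2}, the range $|v|\le\frac18$ contributes at most $C\zeta^2$ to $J$. The rest contributes at most $C\int_{-1/2}^{1/2}w(z+v)\,dv\le C(\zeta+|z|)$. Hence
\[
G\le C\e^\alpha(\zeta+|z|)-8\pi\zeta^2z^2 .
\]
If $\alpha\le0.6$, then $G\le C\e^\alpha\le Cr^{-0.4}\e^\alpha r^{1-\alpha}$. If $\alpha>0.6$, then $\e^\alpha\le\zeta^3$, and maximising over $z$ gives $G\le C\e^\alpha\zeta$. For $\zeta=1/r$ this proves \eqref{eq:G}, because $\alpha\le A<2$.

It remains to bound $\e^\alpha\bar\e^{\,0.18}$ by the right side of \eqref{eq:G}. It suffices to do this for $\e=\bar\e$ and then multiply by $(\e/\bar\e)^\alpha\le1$. Put $\mu=0.18/(2-\alpha)$. If $\mu\ge1$, then $\bar\e^{\,\alpha+0.18}\le\bar\e^{\,2}$. If $\mu<1$, then
\[
\bar\e^{\,\alpha+0.18}=r^{-\nu}\,(\bar\e^{\,\alpha}r^{1-\alpha})^{1-\mu}(r\bar\e^{\,2})^{\mu},\qquad
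\nu=\frac{\alpha^2-2.82\alpha+2}{2-\alpha}>0.005 .
\]
This completes the proof of \eqref{eq:G}.

\emph{Step 4. The process $F$.}
Define $\zeta(t,x)$ by \eqref{eq:zeta} with $r=r(x)$ and $\bar\e=\bar\e_t$. Set
\[
\Phi(t,x,z)=\frac{h(x)}{r(x)}\sum_{i=1}^dw_{\zeta(t,x)}(z^i),\qquad F_t=f(X_t)+C_0\,\Phi(t,X_t,Z_t).
\]
By \eqref{eq:ratio} and the second identity in \eqref{eq:w1}, $\Phi$ is non-increasing in $t$, and
\begin{equation}\label{eq:Phi}
|\Phi(t,x',z)-\Phi(t,x,z)|\le Ch(x)\,r(x)^{-2}|x'-x|\quad\text{if }|x'-x|\le r(x)/2 .
\end{equation}
At a slip one of the $w$'s drops from $1$ to at most $\frac12$. By \eqref{eq:Phi}, $\Phi$ then drops by at least $h/(3r)$. For a large constant $C_0$, slips can therefore only decrease $F$.

Apply It\^o's formula, for which $C^{1,1}$ regularity suffices as there is no Gaussian part. Discard the slips and the time derivative, both of which are non-positive. At $X_t=x$, $Z_t=z$ the remaining drift is at most
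\[
\e^\alpha Q_\alpha f(x)+C_0\frac hr\sum_iG(z^i)
+C_0\e^\alpha\!\int\big(\Phi(t,x+[y],z+\{y\})-\Phi(t,x,z+\{y\})\big)\frac{dy}{|y|^{d+\alpha}} .
\]
The middle term is bounded as in \eqref{eq:D}, by \eqref{eq:G} and the inequalities $r\ge n^\delta$ and $\bar\e_t^{\,2}\le1/(1\vee t)$. This is where $\theta\ge1/2$ is used.

The last integrand vanishes for $|y|<\frac12$. By \eqref{eq:Phi}, the range $|y|\le r/4$ contributes at most $Chr^{-2}(1\vee r^{1-\alpha})\ln n\le n^{-c}hr^{-\alpha}$. For $|y|>r/4$ use $0\le\Phi(t,x',\cdot)\le dn^{-\delta}h(x')$ together with
\[
\int_{|y|>r/4}h(x+[y])\,\frac{dy}{|y|^{d+\alpha}}\le Cr^{-\alpha}h(x)\ln n .
\]
This bound holds because $h\le h(x)$ outside the balls of radius $r$ around $n\Z^d$, while by \eqref{eq:ratio} the sum of $h$ over each such ball is at most $Cr^dh(x)\ln n$. The lemma follows.
\end{proof}

\begin{lemma}\label{l:trap}
Let $\theta A>1$, and let $\alpha_t=A$ whenever $\|Y_{t-}\|\le\varrho$. Suppose that $\|Y_\rho\|\le\frac14$ at a stopping time $\rho\ge T\ge1$. Then the conditional probability that $Y$ ever leaves $\Omega$ after $\rho$ is at most $C(T^{-\theta a}+T^{1-\theta A})$.
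\end{lemma}

\begin{proof}
The well chain leaves at a rate at most $C\e_t^A$, which proves the claim in that case. For the jump-diffusion we may assume $|Y_\rho|\le\frac14$. Put $R_t=\varrho\vee\frac13e^{-(t-\rho)}$. Let $\chi$ be smooth and non-decreasing, with $\chi=0$ on $[0,\frac34]$ and $\chi=1$ on $[1,\infty)$. Consider $\chi(|Y_t|/R_t)$ for $t\ge\rho$, stopped when $|Y_t|\ge R_t$. It starts at $0$.

By \eqref{eq:U}, $\langle x,\nabla U(x)\rangle\ge|x|^2$ for $|x|\le\frac13$. So the gradient term and the time derivative have a non-positive sum. The jumps contribute a drift of at most $C\e_t^{\alpha_t}$. After a bounded time $R_t=\varrho$, and from then on $\alpha_t=A$ until the process is stopped. Integration in $t$ gives the claim.
\end{proof}

\section{Non-local search and its optimal speed\label{s:search}}

In this section $T=n^\tau$ with $\tau>0$, and $\sigma$, $E$ are as in \eqref{eq:E}. We write $r,s,h,\alpha,\e$ for $r(X_t),s(X_t),h(X_t),\alpha_t,\e_t$. Note that $s\le1+o(1)$.

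\subsection{A bound for all strategies}

We prove Theorem~\ref{t:lower}. Let $\tau<\tau_*$, and take $\beta=\beta_\sigma$ and $s_0$ from Lemma~\ref{l:beta}. On $[s_0,1]$ we have $E=\tau+g$ with a constant $g>0$. Put $s_1=2\delta$ if $b<d$, and $s_1=s_0+2\delta$ if $b=d$. For small $\delta$, in both cases,
\[
s_1<1-2\delta,\qquad \beta(s_1)<d,\qquad P(s_1)=O(\delta).
\]
Let $\chi$ be equal to $1$ up to $1-2\delta$, equal to $0$ from $1-\delta$ on, and linear in between. Apply Lemma~\ref{l:reduce} with
\begin{equation}\label{eq:p}
p=(1-\delta)(d-\beta)\chi,\qquad f=h=h_p .
\end{equation}
Then $h=n^{-P(s)+O(\delta)}$. Let $h_1=n^{-O(\delta)}$ be the value of $h$ at $s=s_1$. We claim that
\begin{equation}\label{eq:goal}
D_t\le\frac{n^{-c}h_1}{1\vee t}\qquad\text{whenever }t\le T\text{ and }s>s_1 .
\end{equation}
The last term of \eqref{eq:D} obeys this bound, since $h\le h_1$. By Lemma~\ref{l:power}, the other terms add up to
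\begin{equation}\label{eq:main}
(\e/r)^\alpha h\,\big(\Psi(\alpha,p(s))+o(1)\big),
\end{equation}
and the last factor is bounded. There are three cases.

\emph{The index is small: $s\le1-2\delta$ and $\alpha\le\beta(s)$.}
Then $p(s)$ lies in a compact subset of $(0,d)$, and $p(s)+\alpha-d\le-\delta(d-\beta(s_1))$. By \eqref{eq:sign}, the expression \eqref{eq:main} is non-positive.

\emph{The particle is nearly frozen: $\theta\alpha\ge1$.}
Then $(\e/r)^\alpha h\le n^{-a\delta}h_1/(1\vee t)$.

\emph{The particle is slow: $\theta\alpha<1$, and either $\alpha>\beta(s)$ or $s>1-2\delta$.}
Suppose first that $s\le1-2\delta$. Then $\beta(s)$ is less than each of $A$, $1/\theta$ and $d$. So $s>s_0$ and $(s+\sigma)\alpha+P(s)\ge E(s)=\tau+g$. If instead $s>1-2\delta$, then $\alpha\ge a=\beta(1)$ gives $(s+\sigma)\alpha+P(s)\ge\tau+g-O(\delta)$. Since $\e^\alpha\le T^{1-\theta\alpha}/(1\vee t)$, we have
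\begin{equation}\label{eq:slow}
(\e/r)^\alpha h\le\frac{n^{\tau-(s+\sigma)\alpha-P(s)+O(\delta)}}{1\vee t}.
\end{equation}
The exponent is at most $-g+O(\delta)$, which is enough for small $\delta$.

This proves \eqref{eq:goal}. Let $\rho$ be the first time at which $s(X_t)\le s_1$. Then $\rho\le\Tin$, $F\ge0$ and $F_\rho\ge h_1$. Moreover $F_0=o(h_1)$, as $\int_{s_1}^1p>0$. Optional stopping at $\rho\wedge T$ gives
\begin{equation}\label{eq:stop}
\P(\Tin\le T)\le\P(\rho\le T)\le F_0/h_1+n^{-c}(1+\ln T)\to0 .
\end{equation}
\hfill$\square$

\subsection{The search time of a given profile}

We prove parts (i) and (ii) of Theorem~\ref{t:profile}.

\emph{Upper bound.}
Let $\tau>\tau[\beta]$. Then $E\le\tau-3\eta$ on $[0,1]$ for some $\eta>0$. Choose $\delta<a$ with $2\delta(d+2)<\eta$, and apply Lemma~\ref{l:reduce} with
\[
p=d-\beta+\delta,\qquad h=h_p,\qquad f=-h .
\]
Let $\rho$ be the first time $t\ge T$ at which $\|Y_t\|\le\frac14$. For almost all $t\in[T,\rho\wedge2T]$ we have $\e=n^{-\sigma+o(1)}$, and $\alpha=\beta(\log_n(1\vee\|X_t\|))+o(1)$.

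If $\|X_t\|\ge n^{2\delta}$, then $p(s)+\alpha-d=\delta+o(1)$. By Lemma~\ref{l:power} and \eqref{eq:sign},
\[
\e^\alpha Q_\alpha h\ge c\,(\e/r)^\alpha h,\qquad (\e/r)^\alpha h=n^{-E(s)-\delta s+o(1)}\ge n^{2\eta}/T .
\]
If $\|X_t\|<n^{2\delta}$, we use only $|Q_\alpha h|\le C$ and $\e^\alpha\ge n^{2\eta}/T$. The latter holds because $\sigma\beta\le E$. Together these bounds give
\[
D_t\le\frac{1-n^\eta}{T}+C\e^\alpha\,\mathbb I\{\|X_t\|<n^{2\delta}\}.
\]
While $\|X_t\|<n^{2\delta}$, jumps of $Y$ into $\{\|x\|\le\frac14\}$ have intensity at least $c\,\e^\alpha n^{-2\delta(d+2)}$. At most one such jump occurs in $(T,\rho]$. Hence
\[
\E\int_T^{\rho\wedge2T}\e^\alpha\,\mathbb I\{\|X_t\|<n^{2\delta}\}\,dt\le Cn^{2\delta(d+2)} .
\]
Since $|F|\le1$, optional stopping yields $n^\eta\,\P(\rho>2T)\le Cn^{2\delta(d+2)}$. Thus $\Tin\le\rho\le2T$ with probability tending to $1$. Under the assumptions of (ii), Lemma~\ref{l:trap} gives the same bound for $\Tset$.

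\emph{Lower bound.}
Let $0<\tau<\tau[\beta]$, and choose $s_*\in(0,1)$ with $E(s_*)>\tau$. Define $p$ by \eqref{eq:p}, where now $\chi$ falls from $1$ to $0$ on $[s_*-2\delta,s_*-\delta]$. Put $R=n^{s_*}$ and $h_\infty=\min h_p$. Take a smooth function $\psi\not\equiv0$ supported in $[1,2]$, with $0\le\psi\le1$. Lemma~\ref{l:reduce} applies to
\[
f(x)=h_p(x)-h_\infty\,\psi(\|x\|/R)\ge0,\qquad h(x)=h_p(x)\,\big(1\wedge R/r(x)\big)^d .
\]
Let $s_1=2\delta$, and let $h_1$ be the value of $h$ at $s=s_1$. We verify \eqref{eq:goal} again.

If $s_1<s\le s_*-2\delta$, then $p(s)+\alpha-d=-\delta(d-\beta(s))+o(1)$. Hence $Q_\alpha f\le Q_\alpha h_p\le-cr^{-\alpha}h$.

If $s\ge s_*+\delta$, then $f(X_t)=h_\infty$. Over one period, $h_p-h_\infty$ has a sum of at most $Ch_\infty R^dn^{-d\delta}$, whereas $h_\infty\psi(\|\cdot\|/R)$ has a sum of at least $ch_\infty R^d$. Both functions are supported in $\{\|m\|\le2R\}$. For such $m$, the total rate \eqref{eq:q} from $X_t$ to $m+n\Z^d$ is of order $r^{-d-\alpha}$. So again $Q_\alpha f\le-cr^{-\alpha}h$.

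In these two ranges the first term of \eqref{eq:D} absorbs the second, and \eqref{eq:goal} follows. In the remaining range $s=s_*+O(\delta)$. Lemma~\ref{l:power} and the bound $|Q_\alpha\psi(\|\cdot\|/R)|\le CR^{-\alpha}$ give $Q_\alpha f\le n^{O(\delta)}r^{-\alpha}h$. The estimate \eqref{eq:slow} holds here, with exponent $\tau-E(s_*)+O(\delta)$. This proves \eqref{eq:goal} for small $\delta$. Now \eqref{eq:stop} applies, and $\Tset\ge\Tin$. \hfill$\square$

\subsection{The optimal profile}

We prove Theorem~\ref{t:profile}(iii). Theorem~\ref{t:lower} and part (i), applied to the well chain, give $\tau[\beta]\ge\tau_*$. If $A<\min\{d,1/\theta\}$, then $\beta_*$ is admissible, and $\tau[\beta_*]=\tau_*$ by Lemma~\ref{l:beta}. Otherwise $b>a$, and we apply this with $A$ replaced by some $b'\in(a,b)$. We obtain non-increasing admissible profiles whose exponents tend to $\tau_*$ as $b'\uparrow b$, because \eqref{eq:tau} is continuous in $b$.

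Now let $\beta$ run through a minimising sequence, with $o(1)$ referring to that sequence. Put $\sigma=\theta\tau_*$ and $I(s)=\int_0^s(\beta-\beta_*)$. On $[0,s_0]$ we have $I'\le0$, since $\beta\le b$. The function $E$ of $\beta$ is at most $\tau_*+o(1)$, and that of $\beta_*$ equals $\tau_*$ on $[s_0,1]$. Subtracting, we get
\[
(s+\sigma)I'(s)\le I(s)+o(1),\qquad s_0\le s\le1 .
\]
Here $s+\sigma\ge\gamma$, so Gronwall's inequality gives $I'\le o(1)$ on $[0,1]$. At $s=1$ we have $I'(1)=\beta(1)-a\ge0$, whence $I(1)\ge-o(1)$. Therefore $\int_0^1|I'|=2\int_0^1(I')_+-I(1)\to0$. \hfill$\square$

\subsection{The optimal pair}

We prove Theorem~\ref{t:pair}. The number $\tau_{\mathrm{opt}}$ is the value of $\tau_*$ at $\theta=1/A$.

(i) While $Y$ is in $\Omega$, jumps out of $\Omega$ have intensity at least $c\,\e_t^A$. If $\theta\le1/A$, this is not integrable, so $\Tset=\infty$ almost surely. If $\theta>1/A$, then $\e_t\le(1\vee t)^{-1/A}$. Theorem~\ref{t:lower} then applies with the cooling rate $1/A>1/2$.

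(ii) Choose $\theta$ slightly above $1/A$. By the preceding subsection and the continuity of \eqref{eq:tau}, there is a non-increasing admissible profile with $\tau[\beta]<\tau_{\mathrm{opt}}+\eta$. Put $u_0=4^{-q}/K$ and
\[
\varphi_n(u)=\beta\Big(\frac{\ln u}{q\ln n}\Big)\ \text{ for }u\ge u_0,\qquad \varphi_n(u)=A\ \text{ for }u\le u_0/2,
\]
with linear interpolation in between. By \eqref{eq:funnel}, the index $\varphi_n(U)$ follows $\beta$, and it equals $A$ for $\|x\|\le\frac14\wedge\frac{u_0}{2K}$. Theorem~\ref{t:profile}(ii) completes the proof. \hfill$\square$

\medskip
For $A\le d$ and $\theta=1/A$, the profile \eqref{eq:beta} is $\beta_*(s)=A-d\ln(1+(e^{(A-a)/d}-1)s)$. Since $\ln\max U=q\ln n+O(1)$, this gives \eqref{eq:intro2}.

\subsection{The number of transitions}

We prove Theorem~\ref{t:steps}. Insert exponential holding times of rate $\sum_{m'\ne m}q^{(\alpha)}_{mm'}$ into the discrete chain. The result is a well chain with $\theta=0$ and $\e_t=1$, for which $n^{\tau_*}=N^{\gamma_0}$. The rates lie between two positive constants. So the number of jumps up to time $t$ lies stochastically between Poisson variables with means $ct$ and $Ct$. Both assertions now follow from Theorems~\ref{t:lower} and~\ref{t:profile}. \hfill$\square$

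\section{Example}

Let $n$ be even, and let $V$ be the even function of period $n$ with
\[
V(x)=\int_0^x(2+\sin2\pi u)\sin2\pi u\,du,\qquad 0\le x\le n/2 .
\]
Then $V(x)=x/2+O(1)$ on this interval, and $U(x)=\sum_iV(x_i)$ satisfies \eqref{eq:U} and \eqref{eq:funnel} with $q=1$.

Consider first the threshold rule simulated in \cite{Pav07}, with index $a$ everywhere outside the deepest well. By Theorem~\ref{t:lower} with $A=a$, its search time is at least $N^{1/(1-\theta a)-o(1)}$, which exceeds $N$. The table compares this with the optimal exponents of $N$, in the limit $a\to0$, $A\to2$.
\[
\begin{array}{l|cccc}
 & d=1 & d=2 & d=3 & d\ge2\\ \hline
\text{threshold rule (lower bound)} & 1 & 1 & 1 & 1\\[2pt]
\text{optimal settling time} & \frac1{e-1/2}\approx0.451 & \frac1{e-1}\approx0.582 & 0.703 & \frac{2/d}{e^{2/d}-1}\\[4pt]
\text{optimal number of transitions} & \frac1e\approx0.368 & \frac1e\approx0.368 & 0.513 & e^{-2/d}
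\end{array}
\]
In the plane the optimal pair tends to $\theta=\frac12$ and, where $U\ge1$,
\[
\alpha(x)=2-2\ln\Big(1+(e-1)\frac{\ln U(x)}{\ln\max U}\Big).
\]

\section{Conclusion and discussion}

The variable index was introduced in \cite{Pav07} to hold the particle in the right well. In a lattice of wells it can also shorten the way there by a power of their number. To minimise the settling time, one should cool as slowly as trapping allows. The index should decrease like an iterated logarithm of the distance to the target, so that the scales it controls share the cost equally. The optimal profile is unique, and neither memory nor knowledge of the direction to the target improves the exponent.

The power law for the temperature is not an essential restriction. Any non-increasing schedule with $\e_t\le1$ and $\int_0^\infty\e_t^A\,dt\le1$ satisfies \eqref{eq:strategy} with $\theta=1/A$. The lower bound $\tau_{\mathrm{opt}}$ therefore applies to it as well.

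The results have three limitations. They determine exponents, and leave factors $N^{o(1)}$ open. They compare L\'evy annealing strategies with one another, and say nothing about algorithms that compare energies and reject moves. Finally, the wells are centred and form a lattice. For indices above $1$ our proofs use this symmetry, and lopsided wells may create a drift that changes the answer. It would be interesting to treat random wells, and funnels whose growth is not known in advance.

\end{document}
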